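# Converting Structural Causal Models to Graph Neural Networks without Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural causal model (SCM) gives every variable its own mechanism, whereas a graph neural network (GNN) layer applies the same two functions at every node. The conversion theorem of Zečević, Dhami, Veličković and Kersting states that one such layer can nevertheless compute all mechanisms of any SCM. Their argument starts from a decomposition theorem for multivariate functions. We give a direct proof that uses no external result: each node writes its value into its own coordinate, so that the sum of the messages lists the parents' values. The proof covers arbitrary domains, mechanisms and graphs, and it closes a gap in the original argument. We also determine the smallest dimension of continuous messages and show that iterating the layer reproduces interventions and counterfactuals.

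## 1 Introduction

To predict the outcome of an action, one needs to know how the quantities involved produce one another. Structural causal models record this knowledge with one equation per variable (Pearl, 2009). Neural networks are flexible enough to stand in for these equations, which has led to a theory of neural causal models (Xia et al., 2021).

Graph neural networks are natural candidates for this role, since they compute along the edges of a graph, as an SCM does. There are two apparent obstacles. A GNN shares its functions across nodes, and it merges all incoming messages before using them. Zečević et al. (2021, Thm. 1) base their account of the relation between the two models on the theorem that neither restriction costs any expressivity. Their approach is to split each mechanism into pieces that fit on the edges. We leave the mechanism whole and use the edges only to deliver its arguments.

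Our contributions are the following: (1) we prove the conversion theorem in full generality by evaluating a single sum; (2) we locate the step that the decomposition argument leaves open; (3) we show that node labels and, for continuous messages, several coordinates are necessary; (4) we derive the consequences for causal inference and identifiability. The proof in (1) is independent of the other three.

## 2 Background and Related Work

We fix the two models and then review the closest earlier constructions.

**Notation.** Nodes are numbered $1,\dots,d$. Upper-case letters denote variables and lower-case letters their values. For a tuple $\mathbf v$ and an index set $A$, we write $\mathbf v_A=(v_j)_{j\in A}$. The $d$-tuple with $a$ in position $j$ and zeros elsewhere is written $a\,\mathbf e_j$.

**Graph Neural Networks.** A message-passing layer (Gilmer et al., 2017) takes features $\mathbf d_i\in\mathcal F$ on a graph with neighborhoods $\mathcal N_i$ and returns

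$$
\mathbf h_i=\phi\Big(\mathbf d_i,\ \bigoplus_{j\in\mathcal N_i}\psi(\mathbf d_i,\mathbf d_j)\Big)\in\mathcal F'. \tag{1}
$$

The message function $\psi$ and the update function $\phi$ are *shared*, meaning that every node uses the same pair. As in the construction of Zečević et al., the aggregator $\bigoplus$ is the sum unless stated otherwise.

**Causal Inference.** An SCM $\mathfrak C=(\mathbf S,P(\mathbf U))$ consists of a noise distribution and structural equations

$$
V_i:=f_i(\mathbf V_{\mathrm{pa}_i},U_i),\qquad i=1,\dots,d. \tag{2}
$$

Its graph $\mathfrak G$ has an edge $j\to i$ for each parent $j\in\mathrm{pa}_i$. The domains $\mathcal V_i$ of $V_i$ and $\mathcal U_i$ of $U_i$ are arbitrary nonempty sets. We regard all $\mathcal V_i$ as subsets of one real vector space $W$, with $W=\mathbb R$ for scalar variables. This loses no generality, since every set is a basis of some vector space (one-hot coding).

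The intervention $do(\mathbf X=\mathbf x)$ replaces the equations of $\mathbf X$ by constants. If $\mathfrak G$ is acyclic, the modified system has a unique solution $\mathbf V_{\mathbf x}(\mathbf u)$. These solutions and $P(\mathbf U)$ determine the observational, interventional and counterfactual distributions, which form the levels $\mathcal L_1,\mathcal L_2,\mathcal L_3$ of Pearl's hierarchy.

**Earlier Constructions.** Zečević et al. (2021) use the decomposition theorem of Kuo et al. (2010). Orujlu et al. (2026) obtain edge-specific messages for continuous mechanisms on compact domains from the Kolmogorov–Arnold–Sprecher theorem. General results on sum aggregation build an injective encoding of unordered collections and then invert it (Zaheer et al., 2017; Xu et al., 2019; Wagstaff et al., 2019). Loukas (2020) shows that GNNs with node identifiers can simulate distributed algorithms.

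The device we use, one slot per sender, is not new. Sato et al. (2019) concatenate messages in port order, and Fetrat Qharabagh et al. (2026) index message slots by local identifiers. In the causal setting, Ke et al. (2019) feed a masked vector of all variables to a separate network for each node. Our observation is that this device alone proves the conversion theorem, with no decomposition, inversion or simulation.

## 3 The GNN-SCM Connection without Decomposition

We first spell out the equation $\mathbf h_i=f_i$. We read it strictly, so that the answer cannot be placed in the input features.

**Definition 1 (Conversion.)** *A layer (1) converts $\mathfrak C$ if each feature $\mathbf d_i$ depends only on $(i,v_i,u_i)$ and*

$$
\mathbf h_i=f_i(\mathbf v_{\mathrm{pa}_i},u_i)\qquad\text{for all } i,\quad \mathbf v\in\textstyle\prod_j\mathcal V_j,\quad \mathbf u\in\prod_j\mathcal U_j .
$$

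A node can thus learn its parents' values only through messages. It also cannot just return $v_i$, because $\mathbf v$ need not solve (2). The index $i$ is available, as it is in the original construction, which writes $\phi(i,\dots)$ and $\psi(i,j)$.

**Theorem 1 (GNN-SCM Conversion; Zečević et al., 2021.)** *Let $\mathfrak C$ be any SCM, and take any neighborhoods with $\mathrm{pa}_i\subseteq\mathcal N_i$, such as those of its causal graph. There are feature spaces $\mathcal F,\mathcal F'$ and shared functions $\phi,\psi$ for which the layer (1) converts $\mathfrak C$.*

**Proof.** Let $\mathcal F$ be the set of triples $(i,a,b)$ with $1\le i\le d$, $a\in\mathcal V_i$ and $b\in\mathcal U_i$. Let $\mathcal F'=W$ and $\mathbf d_i=(i,v_i,u_i)$. Define $\psi:\mathcal F\times\mathcal F\to W^d$ and $\phi:\mathcal F\times W^d\to W$ by

$$
\psi\big(\,\cdot\,,(j,a,b)\big)=a\,\mathbf e_j,\qquad \phi\big((i,a,b),\mathbf m\big)=f_i(\mathbf m_{\mathrm{pa}_i},b), \tag{3}
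$$

where $f_i$ is taken to be $0$ outside its domain. Node $i$ receives $\mathbf m=\sum_{j\in\mathcal N_i}v_j\mathbf e_j$, whose $j$-th coordinate is $v_j$ for every $j\in\mathcal N_i$. Hence $\mathbf m_{\mathrm{pa}_i}=\mathbf v_{\mathrm{pa}_i}$, and $\mathbf h_i=f_i(\mathbf v_{\mathrm{pa}_i},u_i)$. ∎

Both functions in (3) are shared, since they read the indices from their arguments. The layer is permutation equivariant, since the labels move with the features when the nodes are reordered. The proof uses neither acyclicity, nor independence of the noise, nor any regularity of the $f_i$. Neighborhoods may be directed or undirected, with or without self-loops.

The choice of the sum is inessential. For a coordinatewise maximum, minimum or product of scalars, fill the unused coordinates with $-\infty$, $+\infty$ or $1$, respectively. For the mean, let $\phi$ first multiply $\mathbf m$ by $|\mathcal N_i|$.

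For comparison, the original proof writes

$$
f_i=g_i(U_i,\mathcal A_i)+\sum_{j\in\mathrm{pa}_i}f_{ij}(V_j), \tag{4}
$$

where $\mathcal A_i$ is a possibly nonempty list of parents. It sends the scalars $f_{ij}(V_j)$ as messages and lets $\phi$ add the remainder $g_i$. This works when $\mathcal A_i$ is empty. Otherwise $\phi$ needs parent values that are not among its arguments, and the proof does not say how they reach it. As an example, take the real-valued SCM

$$
V_1:=U_1,\qquad V_2:=U_2,\qquad V_3:=V_1V_2+U_3. \tag{5}
$$

The decomposition anchored at zero has $f_{31}=f_{32}=0$, so node 3 receives no information and must still compute $V_1V_2$. Under (3), it receives $(v_1,0,0)+(0,v_2,0)$ and returns $m_1m_2+u_3$. In general, once the parent values are delivered to $\phi$, there is no need for (4).

One may ask whether (3) can be stripped down further. It uses two things: labels, and messages with several coordinates.

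**Proposition 1 (Labels and Message Dimension.)** *Consider scalar variables, sum aggregation and $\mathcal N_i=\mathrm{pa}_i$, and let $k\ge2$.*

*(a) Some SCM is converted by no layer with unlabeled features $\mathbf d_i=(v_i,u_i)$.*

*(b) Every SCM with at most $k$ parents per node is converted by a layer whose messages lie in $\mathbb R^k$ and are linear in the sender's value.*

*(c) Some polynomial SCM with at most $k$ parents per node is converted by no layer whose messages lie in $\mathbb R^{k-1}$ and are continuous in the sender's value.*

This result and the next are proved in the Appendix. For $k=2$, the SCM in (c) is (5), so no other choice of continuous scalar terms $f_{ij}$ would rescue the scheme based on (4). The scalar obstruction is classical (Arnol'd, 1957; Buck, 1982). Wagstaff et al. (2019) prove the analogous dimension bound when all summands use the same encoder. Labels allow a different encoder for each parent, so (c) needs a separate argument.

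## 4 Causal Inference and Identifiability

One application of the layer evaluates each equation once. To solve the equations, we apply it repeatedly, following the fixed-point view of SCMs (Scetbon et al., 2024). Sánchez-Martín et al. (2021) likewise tie the depth of a GNN to the length of causal paths.

**Definition 2 (Generative Layer.)** *Fix the domains and an acyclic graph $\mathfrak G$. A generative layer consists of a noise distribution $P(\mathbf U)$ and a layer (1) with $\mathcal N_i=\mathrm{pa}_i$ and $\mathbf d_i=(i,v_i,u_i)$, such that*

- *$\psi(\mathbf d_i,\mathbf d_j)$ depends only on $(i,j,v_j)$,*
- *$\phi(\mathbf d_i,\mathbf m)$ depends only on $(i,u_i,\mathbf m)$, and*
- *$\mathbf h_i$ takes values in $\mathcal V_i$.*

*A run under $do(\mathbf X=\mathbf x)$ with noise $\mathbf u$ starts from any $\mathbf v$ that agrees with $\mathbf x$. In each of $d$ rounds, it replaces $v_i$ by $\mathbf h_i$ at all nodes outside $\mathbf X$ simultaneously.*

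When speaking of distributions, we take the $f_i$ and $\mathbf h_i$ to be measurable. We allow the same noise distributions in both model classes, for instance product distributions in the Markovian case. A mechanism on $\mathfrak G$ may ignore some of its parents. A query is *identifiable* in a class if all models of that class with the given graph and observational distribution agree on it.

**Corollary 1 (Hierarchy and Identification.)** *For every SCM on an acyclic graph $\mathfrak G$, there is a generative layer with the same noise distribution whose runs return $\mathbf V_{\mathbf x}(\mathbf u)$ for all interventions $do(\mathbf X=\mathbf x)$ and all $\mathbf u$. Conversely, every generative layer corresponds in this way to an SCM on $\mathfrak G$. The two classes therefore induce the same distributions on $\mathcal L_1,\mathcal L_2,\mathcal L_3$ and have the same identifiable queries.*

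This is the counterpart, for the iterated layer, of the expressivity and dual identification theorems of Xia et al. (2021) and Zečević et al. (2021). The latter authors state theirs for a variational auto-encoder. That is a different model class, and we make no claim about it.

## 5 Conclusions and Future Work

The conversion of an SCM into a GNN layer (Thm. 1) comes down to reading coordinates from $\sum_j v_j\mathbf e_j$. Labels cannot be dropped, and continuous messages need one coordinate per parent in the worst case (Prop. 1). Iterating the layer recovers the whole causal hierarchy (Cor. 1).

The message function in (3) does not depend on the mechanisms, so only $\phi$ would have to be learned. Like the original theorem, our results concern representation only. Whether fixing $\psi$ in this way also helps training is a question for experiments.

## References

V. I. Arnol'd. On the representability of a function of two variables in the form $\chi[\phi(x)+\psi(y)]$. *Uspekhi Mat. Nauk* 12(2):119–121, 1957.

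L. E. J. Brouwer. Beweis der Invarianz des $n$-dimensionalen Gebiets. *Math. Ann.* 71:305–313, 1912.

R. C. Buck. Nomographic functions are nowhere dense. *Proc. Amer. Math. Soc.* 85:195–199, 1982.

M. Fetrat Qharabagh, A. Back de Luca, G. Giapitzakis and K. Fountoulakis. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.

J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals and G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

N. R. Ke et al. Learning neural causal models from unknown interventions. arXiv:1910.01075, 2019.

F. Kuo, I. Sloan, G. Wasilkowski and H. Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation*, 2010.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

T. Orujlu, J. Matelsky, M. V. Butz, C. M. Wu and K. P. Kording. Partially observed structural causal models. arXiv:2605.03268, 2026.

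J. Pearl. *Causality*. Cambridge University Press, 2009.

P. Sánchez-Martín, M. Rateike and I. Valera. VACA: Design of variational graph autoencoders for interventional and counterfactual queries. arXiv:2110.14690, 2021.

R. Sato, M. Yamada and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. *NeurIPS*, 2019.

M. Scetbon, J. Jennings, A. Hilmkil, C. Zhang and C. Ma. A fixed-point approach for causal generative modeling. arXiv:2404.06969, 2024.

E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

K. Xia, K.-Z. Lee, Y. Bengio and E. Bareinboim. The causal-neural connection: Expressiveness, learnability, and inference. arXiv:2107.00793, 2021.

K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

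M. Zečević, D. S. Dhami, P. Veličković and K. Kersting. Relating graph neural networks to structural causal models. arXiv:2109.04173, 2021.

## Appendix A. Proofs

Theorem 1 was proved in full in Section 3. Here we prove the two supplementary results.

### A.1 Proof for Proposition 1

Part (c) uses invariance of domain (Brouwer, 1912): *the image of a continuous injective map $\mathbb R^n\to\mathbb R^n$ is open.*

**Proof.** (a) Take two binary variables without parents, $V_1:=U_1$ and $V_2:=1-U_2$. At $\mathbf v=\mathbf u=(0,0)$, both nodes have the same feature and an empty neighborhood, so $\mathbf h_1=\mathbf h_2$. However, $f_1=0$ and $f_2=1$.

(b) Keep the features of Theorem 1. If $j$ is the $r$-th parent of $i$ in increasing order, let $\psi(\mathbf d_i,\mathbf d_j)\in\mathbb R^k$ have $v_j$ in position $r$ and zeros elsewhere. For all other pairs let it be zero. The first $|\mathrm{pa}_i|$ coordinates of the sum at node $i$ are then $\mathbf v_{\mathrm{pa}_i}$. Let $\phi$ apply $f_i$ to these coordinates and $u_i$.

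(c) Let all domains be $\mathbb R$, and set

$$
V_j:=U_j\quad(j\le k),\qquad V_{k+1}:=\sum_{j=1}^{k-1}V_j\,(V_k)^j+U_{k+1}.
$$

Suppose that a layer of the stated kind converts this SCM. Fix $\mathbf u=0$ and $v_{k+1}=0$. The message from $j$ to $k+1$ becomes a continuous function $\psi_j:\mathbb R\to\mathbb R^{k-1}$ of $v_j$. The update at $k+1$ becomes a function $g$ of the summed messages, which need not be continuous. Write $S(\mathbf y)=\sum_{j<k}\psi_j(y_j)$. By Definition 1,

$$
g\big(S(\mathbf y)+\psi_k(t)\big)=\sum_{j=1}^{k-1}y_jt^j\qquad\text{for all }\mathbf y\in\mathbb R^{k-1},\ t\in\mathbb R. \tag{6}
$$

If $S(\mathbf y)=S(\mathbf y')$, the corresponding polynomials in (6) agree for all $t$, so $\mathbf y=\mathbf y'$. Thus $S:\mathbb R^{k-1}\to\mathbb R^{k-1}$ is continuous and injective, and the set $O=S(\mathbb R^{k-1})+\psi_k(0)$ is open. Setting $t=0$ in (6) shows that $g$ vanishes on $O$.

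Now take $\mathbf y=(1,0,\dots,0)$. By continuity of $\psi_k$, the point $S(\mathbf y)+\psi_k(t)$ lies in $O$ for some $t\neq0$. For this $t$, equation (6) reads $0=t$, a contradiction. ∎

### A.2 Proof for Corollary 1

We match the two classes equation by equation and then follow a topological order.

**Proof.** Given an SCM, the layer (3) with $\mathcal N_i=\mathrm{pa}_i$ satisfies Definition 2 and has $\mathbf h_i=f_i$. Given a generative layer, $\mathbf h_i$ is a $\mathcal V_i$-valued function of $(\mathbf v_{\mathrm{pa}_i},u_i)$ alone, so $f_i:=\mathbf h_i$ defines an SCM on $\mathfrak G$. In both directions we keep $P(\mathbf U)$.

Number the nodes so that parents precede children, and fix an intervention and $\mathbf u$. We show by induction on $i$ that node $i$ holds the $i$-th entry of $\mathbf V_{\mathbf x}(\mathbf u)$ after every round $s\ge i$. A node in $\mathbf X$ holds this entry throughout. For any other node $i$, each parent $j$ satisfies $j\le s-1$ and so holds its correct entry after round $s-1$. Round $s$ applies $f_i$ to these entries and $u_i$, which gives the correct entry for $i$.

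After $d$ rounds, the run therefore returns $\mathbf V_{\mathbf x}(\mathbf u)$. These maps and $P(\mathbf U)$ determine all three levels of the hierarchy. Hence, for a given observational distribution, a query takes the same set of values over both classes. It is identifiable in one class exactly when it is identifiable in the other. ∎
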